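# A short proof of the bandwidth dichotomy for conditional variance estimation with long memory linear errors and predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kulik and Wichelhaus (2011) found the limit law of the residual-based kernel estimator of a conditional variance when errors and predictors are independent long memory moving averages. Under their bandwidth conditions, the limit is normal for small bandwidths and is a Rosenblatt variable minus a chi-square variable for large ones. We give a short proof of this theorem. We assume that the errors have four moments, that the innovations of the predictors have a bounded density with a bounded derivative, and that the mean, the scale and the design density are twice continuously differentiable near the point of estimation, where the design density is positive. The proof conditions on the predictors and controls the main cross term by one Cauchy–Schwarz inequality. It needs neither Hoeffding decompositions nor expansions of joint densities. Both regimes, and the boundary between them, follow from a single stochastic expansion.

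**AMS 2000 subject classifications:** Primary 62G08; secondary 62E20, 62M10.

**Keywords and phrases:** long memory, conditional variance, random design, kernel regression, Rosenblatt distribution.

## 1. Introduction: Variance estimation from residuals under long memory

We observe pairs $(X_i,Y_i)$ from the heteroscedastic model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The predictors are stationary with density $f$. The errors are stationary, have mean zero and variance one, and are independent of the predictors. For a kernel $K$, write $K_t(u)=t^{-1}K(u/t)$ and $\hat f_t(y)=n^{-1}\sum_jK_t(y-X_j)$. The variance at a fixed point $x$ is estimated in two steps, with bandwidths $b=b_n$ and $h=h_n$:

$$\hat m(y)=\frac1{n\hat f_b(y)}\sum_{j=1}^nK_b(y-X_j)Y_j, \tag{1.2}$$

$$\hat\sigma^2(x)=\frac1{n\hat f_h(x)}\sum_{i=1}^nK_h(x-X_i)\big(Y_i-\hat m(X_i)\big)^2. \tag{1.3}$$

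We set $0/0=0$. The *oracle* estimator $\tilde\sigma^2(x)$ is (1.3) with $m$ in place of $\hat m$.

For smooth $m$ and suitable bandwidths, the first step has no first-order effect when the data are weakly dependent [4], or when the errors are i.i.d. and the predictors dependent [13]. With long memory errors, kernel estimators of the mean already behave differently for small and for large bandwidths [3, 10]. Variance estimation with long memory errors and a parametric mean is studied in [5] and [9].

The nonparametric case is the subject of Kulik and Wichelhaus [8, Theorem 3.5]. Suppose that errors and predictors are moving averages, that the error covariances decay like $k^{-\alpha}$, and that the moment, smoothness and bandwidth conditions of Sections 2 and 3 hold. Then $\hat\sigma^2(x)$ is asymptotically normal if $hn^{1-2\alpha}\to0$. If $hn^{1-2\alpha}\to\infty$, the limit is non-Gaussian and differs from the oracle limit by a chi-square term. The only proof we know is that of [8, Sections 6.1–6.6 and Appendices A–C]. It expands (1.3) into double and triple sums, applies a Hoeffding decomposition, and passes to dependent predictors by approximating joint densities of up to six variables.

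Our aim is a simpler proof of this theorem, including the oracle case on which it rests. The separate result of [8] on the error density is not considered.

The argument has three steps.

1. From all the errors $\hat m(X_i)-m(X_i)$ near $x$ we subtract one common random variable, a weighted mean of the $\varepsilon_j$. It accounts for the entire chi-square term. Call the remainders $D_i$.
2. Given the predictors, $D_i$ is affine in the errors. A second moment bound for martingales shows that its conditional mean square and its conditional covariance with $\varepsilon_i$ are small on average.
3. The conditional variance of the cross term between $\varepsilon_i$ and $D_i$ is bounded through that same mean square by the Cauchy–Schwarz inequality.

The third step removes the need for separate estimates of multiple sums. The random denominators become constants after conditioning, and the strength of memory of the predictors never enters.

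Several ingredients are borrowed. Splitting a kernel sum into a martingale and a smooth predictable part follows Wu and Mielniczuk [12, 10]; it is also used in [13] and for the oracle term in [8]. The variance bound for quadratic forms in independent variables is classical [11]. The closest precursor of our expansion is that of Guo and Koul [5, Theorem 3.1(b)], for a parametric mean and Gaussian predictors. Beyond textbook facts, we quote only the martingale central limit theorem and the noncentral limit theorem for linear processes. Both are stated in the appendices. No result of [8] is used.

## 2. Preliminaries

For a sequence $(w_j)$ we write $\bar w=n^{-1}\sum_{j=1}^nw_j$.

### 2.1. Predictors and errors

Let $(\zeta_i)_{i\in\mathbb Z}$ and $(\eta_i)_{i\in\mathbb Z}$ be independent i.i.d. sequences. Put $\mathcal X_i=\sigma(\zeta_j,\,j\le i)$ and $\mathcal X=\sigma(\zeta_j,\,j\in\mathbb Z)$. The predictors satisfy one of the following conditions.

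- **(P1)** $X_i=\zeta_i$.
- **(P2)** $X_i=\mu+\sum_{k\ge0}a_k\zeta_{i-k}$, with $a_0=1$ and $\sum a_k^2<\infty$. The $\zeta_i$ are centered, have finite variance, and have a bounded density $f_\zeta$ with a bounded derivative.

The errors satisfy:

- **(E)** $\varepsilon_i=\sum_{k\ge0}c_k\eta_{i-k}$, with $\sum c_k^2<\infty$, $\mathrm E\eta_0=0$, $\mathrm E\eta_0^4<\infty$ and $\mathrm E\varepsilon_0^2=1$.

Two special cases are:

- **(E1)** (E) holds and $\varepsilon_i=\eta_i$.
- **(E2)** (E) holds and $c_k\sim C_0k^{-(1+\alpha)/2}$, with $C_0>0$ and $0<\alpha<1$.

Write $\tau^2=\mathrm E\eta_0^2$, $\gamma(k)=\mathrm E[\varepsilon_0\varepsilon_k]$ and $\xi_i=\varepsilon_i^2-1$. The rates are

$$s_n=\Big(\frac1n\sum_{|k|<n}\gamma(k)^2\Big)^{1/2},\qquad r_n=\frac1{\sqrt{nh}}+s_n. \tag{2.1}$$

Since $\gamma(k)\to0$, we have $s_n\to0$.

### 2.2. Conditions on the kernel, the functions and the bandwidths

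- **(K)** $K$ is nonnegative, bounded and symmetric, vanishes outside $[-T,T]$, and integrates to one.
- **(D)** $m,\sigma,f\in C^2(\mathcal I)$ for a compact interval $\mathcal I$ with $x$ in its interior, and $f(x)>0$.
- **(B1)** $nh\to\infty$ and $h^2=o(r_n)$.
- **(B2)** $b^4+(nb)^{-1}=o(r_n)$.

Condition (B1) implies $r_n\to0$ and $h\to0$. Adding (B2) gives $b\to0$ and $nb\to\infty$.

Let $f_j$ be the conditional density of $X_j$ given $\mathcal X_{j-1}$. It is $f$ under (P1) and $f_\zeta(\,\cdot-X_j+\zeta_j)$ under (P2). In both cases $f_j$ is bounded and Lipschitz on $\mathcal I$, with nonrandom constants. Put $p_j=f_j(x)$. This is a bounded stationary sequence with

$$\mathrm Ep_j=f(x),\qquad \rho(k):=\operatorname{Cov}(p_0,p_k)\to0, \tag{2.2}$$

where the limit holds because the shift on an i.i.d. sequence is mixing.

## 3. Results and discussion

Throughout, we assume (P1) or (P2), together with (E), (K) and (D). Let

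$$V=\sigma^4(x)\,\mathrm E\big[(\varepsilon_1^2-1)^2\big]\int K^2(u)\,du .$$

We begin with the case of known mean.

**Proposition 3.1.** *Assume* (B1)*. Then*

$$\tilde\sigma^2(x)-\sigma^2(x)=\frac{Z_n}{\sqrt{nhf(x)}}+\sigma^2(x)\,\bar\xi+o_P(r_n), \tag{3.1}$$

*where $Z_n$ is defined in* (4.10)*. For almost every realization of the errors, the conditional law of $Z_n$ converges to $\mathcal N(0,V)$.*

Estimating the mean adds exactly one term.

**Theorem 3.2.** *Assume* (B1) *and* (B2)*. Then, with the same $Z_n$,*

$$\hat\sigma^2(x)-\sigma^2(x)=\frac{Z_n}{\sqrt{nhf(x)}}+\sigma^2(x)\big(\bar\xi-\bar\varepsilon^{\,2}\big)+o_P(r_n). \tag{3.2}$$

To describe the limits under (E2) with $\alpha<1/2$, let $\mathbb B$ be a two-sided Brownian motion. For $q=1,2$ define

$$H_q=\kappa_q\int_{u_1<\dots<u_q}\int_0^1\prod_{j=1}^q(v-u_j)_+^{-(1+\alpha)/2}\,dv\,d\mathbb B(u_1)\cdots d\mathbb B(u_q), \tag{3.3}$$

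where $\kappa_q>0$ is chosen so that $\mathrm EH_q^2=1$. Thus $H_1^2$ is a $\chi^2(1)$ variable and $H_2$ is a Hermite–Rosenblatt variable. Set

$$L=\tau^2C_0^2\int_0^\infty(u+u^2)^{-(1+\alpha)/2}du,\qquad C_1^2=\frac{2L}{(1-\alpha)(2-\alpha)},\qquad C_2^2=\frac{2L^2}{(1-\alpha)(1-2\alpha)}. \tag{3.4}$$

Parts (a) and (b) of the next result are the theorem of Kulik and Wichelhaus.

**Theorem 3.3.** *Assume* (E2)*, $nh\to\infty$ and $nh^5\to0$.*

*(a) If $hn^{1-2\alpha}\to0$ and $\sqrt{nh}\,\big(b^4+1/(nb)\big)\to0$, then*

$$\sqrt{nhf(x)}\,\big(\hat\sigma^2(x)-\sigma^2(x)\big)\xrightarrow{d}\mathcal N(0,V).$$

*This also holds under* (E1) *in place of* (E2)*, with $\alpha$ read as $1$.*

*(b) If $hn^{1-2\alpha}\to\infty$ and $n^\alpha\big(b^4+1/(nb)\big)\to0$, then*

$$n^\alpha\big(\hat\sigma^2(x)-\sigma^2(x)\big)\xrightarrow{d}\sigma^2(x)\big(C_2H_2-C_1^2H_1^2\big).$$

*(c) If $hn^{1-2\alpha}\to\lambda\in(0,\infty)$ and $\sqrt{nh}\,\big(b^4+1/(nb)\big)\to0$, then*

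$$\sqrt{nhf(x)}\,\big(\hat\sigma^2(x)-\sigma^2(x)\big)\xrightarrow{d}Z+\sqrt{\lambda f(x)}\,\sigma^2(x)\big(C_2H_2-C_1^2H_1^2\big),$$

*where $Z\sim\mathcal N(0,V)$ is independent of $(H_1,H_2)$.*

*The same statements hold for $\tilde\sigma^2(x)$, without the conditions on $b$ and without the term $C_1^2H_1^2$.*

**Remark 3.4.** The conditions on $b$ in (a) and (b) are (H1) and (H1a) of [8]. We do not use their conditions (H2) and (H2a), the logarithm in their (H0), a density for $\eta_0$, or a rate of decay for $a_k$. The value $\alpha=1/2$, set aside in [8, Remark A.2], is covered by (a).

**Remark 3.5.** Four points in the printed statement of [8, Theorem 3.5] need to be made precise.

- Smoothness of $m$ on a neighbourhood of $x$ is not listed among the hypotheses there, but it is used in the bias expansion [8, (6.3)]. We have included it in (D).
- The factor $\mathrm E[(\varepsilon_1-1)^2]$ in [8, (3.4)] is a misprint for $\mathrm E[(\varepsilon_1^2-1)^2]$, as in [8, (6.6)].
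- Our $C_1$ and $C_2$ are the constants defined by the variance asymptotics [8, (A.1), (A.5)]. The closed forms for $C_1$ and $C_2$ in [8, (2.1), (3.2)] omit the scale factors $\tau$ and $2\tau^2C_0^2$, respectively.
- The joint law of the Rosenblatt and chi-square variables is not specified there. It is given by (3.3), with one Brownian motion for both.

**Remark 3.6.** We have $\bar\xi-\bar\varepsilon^{\,2}=n^{-1}\sum_i(\varepsilon_i-\bar\varepsilon)^2-1$. So, to first order, estimating $m$ amounts to centering the errors at their sample mean. The limit in (b) is therefore $\sigma^2(x)$ times that of the sample variance of a long memory linear process, studied by Hosking [7].

## 4. Technical details

We take $n$ large. Constants $C$ do not depend on $n$, on summation indices, or on the point of evaluation. The symbol $O(\delta)$ stands for an $\mathcal X$-measurable quantity bounded in absolute value by $C\delta$.

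We write $\mathrm E_{\mathcal X}$ and $\operatorname{Var}_{\mathcal X}$ for moments conditional on $\mathcal X$. By the conditional Markov inequality, $\mathrm E_{\mathcal X}|U_n|=o_P(\delta_n)$ implies $U_n=o_P(\delta_n)$.

### 4.1. Decomposition of the estimator and proof of Theorem 3.2

Put

$$\sigma_i=\sigma(X_i),\qquad g_i=K_h(x-X_i),\qquad v_i=\frac{g_i}{n\hat f_h(x)}.$$

Section 4.3 shows that $\hat f_h(x)\to f(x)$ in probability, so we may suppose that $\sum_iv_i=1$. Only indices with $X_i\in\mathcal W:=[x-Th,x+Th]$ carry weight. Terms with zero weight are omitted throughout. Define

$$S=\frac{\sigma(x)}{nf(x)}\sum_{j=1}^np_j\varepsilon_j,\qquad D_i=\hat m(X_i)-m(X_i)-S. \tag{4.1}$$

The $i$th residual is $\sigma_i\varepsilon_i-S-D_i$. Squaring gives

$$\hat\sigma^2(x)=\tilde\sigma^2(x)-J_1-2J_2+J_3, \tag{4.2}$$

where

$$J_1=2S\sum_iv_i\sigma_i\varepsilon_i-S^2,\qquad J_2=\sum_iv_i\sigma_i\varepsilon_iD_i,\qquad J_3=\sum_iv_iD_i(D_i+2S).$$

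The following three lemmas hold under the assumptions of Theorem 3.2.

**Lemma 4.1.** *Both $S$ and $\sum_iv_i\sigma_i\varepsilon_i$ equal $\sigma(x)\bar\varepsilon+o_P(r_n^{1/2})$.*

**Lemma 4.2.** *Both $\sum_iv_i\mathrm E_{\mathcal X}D_i^2$ and $\sum_iv_i\big|\mathrm E_{\mathcal X}[\varepsilon_iD_i]\big|$ are $o_P(r_n)$.*

**Lemma 4.3.** *We have $\operatorname{Var}_{\mathcal X}(J_2)\le O_P(r_n)\sum_iv_i\mathrm E_{\mathcal X}D_i^2$.*

*Proof of Theorem 3.2.* By (A.3), $\bar\varepsilon=O_P(r_n^{1/2})$. Lemma 4.1 then gives $S=O_P(r_n^{1/2})$ and $J_1=\sigma^2(x)\bar\varepsilon^{\,2}+o_P(r_n)$.

By Lemmas 4.2 and 4.3, $J_2$ has conditional mean $o_P(r_n)$ and conditional variance $o_P(r_n^2)$. Hence $J_2=o_P(r_n)$.

Lemma 4.2 also gives $\sum_iv_iD_i^2=o_P(r_n)$, so $J_3=o_P(r_n)$ by the Cauchy–Schwarz inequality. Now insert (3.1) in (4.2). ∎

### 4.2. Martingale decomposition of kernel sums

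Let $t\in\{h,b\}$ and $\varphi\in C^2(\mathcal I)$. We use functions of two types:

$$\text{type I: }\ \phi(y,z)=\varphi(z),\qquad\qquad\text{type II: }\ \phi(y,z)=\varphi(z)-\varphi(y).$$

For $y\in\mathcal W$, write

$$K_t(y-X_j)\phi(y,X_j)=d_j(y)+\pi_j(y),\qquad \pi_j(y)=\int K(u)\phi(y,y-tu)f_j(y-tu)\,du. \tag{4.3}$$

Here $\pi_j(y)$ is the conditional mean of the left side given $\mathcal X_{j-1}$, so the $d_j(y)$ are martingale differences. Since $f_j$ is bounded and Lipschitz,

$$\pi_j(y)=\varphi(x)p_j+O(h+t)\ \ \text{(type I)},\qquad\quad \pi_j(y)=O(t^2)\ \ \text{(type II)}. \tag{4.4}$$

For type II, the integrand is $K(u)\{-tu\varphi'(y)+O(t^2)\}\{f_j(y)+O(t)\}$, and $\int uK(u)\,du=0$.

Let $\Phi=1$ for type I and $\Phi=t$ for type II. Boundedness of $K$ and $f_j$ gives

$$|d_j(y)|\le C\Phi/t,\qquad \mathrm E\big[d_j(y)^2\mid\mathcal X_{j-1}\big]\le C\Phi^2/t. \tag{4.5}$$

It also gives $\mathrm E[g_i\mid\mathcal X_{i-1}]\le C$ and $\mathrm Eg_i^2\le C/h$.

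The next lemma shows that evaluating the martingale at a data point costs only one diagonal term.

**Lemma 4.4.** *Let $w_1,\dots,w_n$ be square integrable and independent of $\mathcal X$, and put $M(y)=n^{-1}\sum_jw_jd_j(y)$. For $y\in\mathcal W$ and $1\le i\le n$,*

$$\mathrm EM(y)^2\le\frac{C\Phi^2}{n^2t}\sum_j\mathrm Ew_j^2, \tag{4.6}$$

$$\mathrm E\big[g_iM(X_i)^2\big]\le\frac{C\Phi^2}{n^2t}\sum_j\mathrm Ew_j^2+\frac{C\Phi^2}{(nt)^2}\,\mathrm Ew_i^2. \tag{4.7}$$

*Proof.* By conditioning we may take the $w_j$ nonrandom. Orthogonality and (4.5) give (4.6). For (4.7), split the sum into three parts.

- *The part $j<i$.* The function $M_-(y)=n^{-1}\sum_{j<i}w_jd_j(y)$ is $\mathcal X_{i-1}$-measurable. Therefore
$$\mathrm E\big[g_iM_-(X_i)^2\big]=\mathrm E\int K_h(x-y)M_-(y)^2f_i(y)\,dy\le C\sup_{y\in\mathcal W}\mathrm EM_-(y)^2,$$
and (4.6) applies.
- *The part $j>i$.* Now $X_i$ is $\mathcal X_{j-1}$-measurable. So the variables $g_i^{1/2}d_j(X_i)$ are martingale differences, with second moments at most $C\Phi^2/t$.
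- *The term $j=i$.* Use $|d_i(X_i)|\le C\Phi/t$ and $\mathrm Eg_i\le C$. ∎

The predictable part is handled by averaging.

**Lemma 4.5.** *Let $(w_j,\ell_n)$ be one of the pairs $(1,1)$, $(\varepsilon_j,r_n^{1/2})$, $(\xi_j,r_n)$. If $q_j=c\,(p_j-f(x))+O(h)$ for a constant $c$, then $n^{-1}\sum_jw_jq_j=o_P(\ell_n)$.*

*Proof.* In each case $\gamma_w(k)=\mathrm E[w_0w_k]$ is bounded, $(nh)^{-1}\le C\ell_n^2$, and $n^{-1}\sum_{|k|<n}|\gamma_w(k)|\le C\ell_n^2$; see (A.2). By (2.2), $|\mathrm E[q_jq_{j+k}]|\le C(|\rho(k)|+h)$. Use the independence of $(w_j)$ and $(q_j)$, and separate the lags $|k|\le h^{-1/2}$:

$$\mathrm E\Big(\frac1n\sum_jw_jq_j\Big)^2\le\frac C{n\sqrt h}+C\ell_n^2\Big(h+\sup_{|k|>h^{-1/2}}|\rho(k)|\Big)=o(\ell_n^2).\qquad∎$$

### 4.3. Proofs of Proposition 3.1 and Lemma 4.1

Take $t=h$, $y=x$ and type I. For each pair in Lemma 4.5, that lemma together with (4.3), (4.4) and (4.6) gives

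$$\frac1n\sum_jg_j\varphi(X_j)w_j=\varphi(x)f(x)\bar w+M(x)+o_P(\ell_n),\qquad M(x)=O_P\big((nh)^{-1/2}\big). \tag{4.8}$$

By (A.3), $\bar w=O_P(\ell_n)$. We apply (4.8) three times.

First, $w_j=1$ and $\varphi=1$ give $\hat f_h(x)=f(x)+o_P(1)$.

Second, take $w_j=\varepsilon_j$ and $\varphi=\sigma$. Since $(nh)^{-1/2}\le r_n=o(r_n^{1/2})$, division by $\hat f_h(x)$ gives the assertion of Lemma 4.1 about $\sum_iv_i\sigma_i\varepsilon_i$. The assertion about $S$ is Lemma 4.5 with $q_j=p_j-f(x)$. This proves Lemma 4.1.

Third, take $w_j=\xi_j$ and $\varphi=\sigma^2$. Division by $\hat f_h(x)$ gives

$$\sum_iv_i\sigma_i^2\xi_i=\frac{Z_n}{\sqrt{nhf(x)}}+\sigma^2(x)\bar\xi+o_P(r_n), \tag{4.9}$$

where

$$Z_n=\sqrt{\frac h{nf(x)}}\sum_{j=1}^n\xi_j\big(g_j\sigma_j^2-\mathrm E[g_j\sigma_j^2\mid\mathcal X_{j-1}]\big). \tag{4.10}$$

For the bias, use type II with $\varphi=\sigma^2$ and $w_j=1$. By (4.4), (4.6) and (B1),

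$$\sum_iv_i\big(\sigma_i^2-\sigma^2(x)\big)=O_P\big(h^2+h/\sqrt{nh}\,\big)=o_P(r_n).$$

Adding this to (4.9) gives (3.1). The limit law of $Z_n$ is obtained in Appendix B. ∎

### 4.4. Proof of Lemma 4.2

Take $t=b$. Let $M_{0i},\dots,M_{3i}$ be the values $M(X_i)$ for the following choices.

| | type | $\varphi$ | $w_j$ |
|---|---|---|---|
| $M_{0i}$ | I | $1$ | $1$ |
| $M_{1i}$ | II | $m$ | $1$ |
| $M_{2i}$ | I | $\sigma$ | $\varepsilon_j$ |
| $M_{3i}$ | I | $\sigma$ | $\gamma(i-j)$ |

All but $M_{2i}$ are $\mathcal X$-measurable, and $\mathrm E_{\mathcal X}[\varepsilon_iM_{2i}]=M_{3i}$. Average (4.7) over $i$, and use Markov's inequality, $\hat f_h(x)=f(x)+o_P(1)$ and (B2). This yields

$$\sum_iv_i\big(M_{0i}^2+M_{1i}^2+\mathrm E_{\mathcal X}M_{2i}^2\big)=O_P\Big(\frac1{nb}\Big)=o_P(r_n), \tag{4.11}$$

$$\sum_iv_iM_{3i}^2=O_P\Big(\frac{s_n^2}{nb}+\frac1{(nb)^2}\Big)=o_P(r_n^2). \tag{4.12}$$

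Write $F_i=\hat f_b(X_i)$. By (4.3) and (4.4),

$$F_i=\bar p+O(h+b)+M_{0i}. \tag{4.13}$$

Put $\theta_i=|\bar p-f(x)|+h+b+|M_{0i}|$. Then $|F_i-f(x)|\le C\theta_i$. Lemma 4.5 gives $\bar p=f(x)+o_P(1)$, so by (4.11)

$$\sum_iv_i\theta_i^2=o_P(1). \tag{4.14}$$

*Indices with $F_i\ge f(x)/2$.* By (1.2), (4.3) and (4.4),

$$F_i\big(\hat m(X_i)-m(X_i)\big)=O(b^2)+M_{1i}+M_{2i}+\frac1n\sum_j\big(\sigma(x)p_j+O(h+b)\big)\varepsilon_j .$$

Subtracting $F_iS$ gives

$$F_iD_i=O(b^2)+M_{1i}+M_{2i}+\frac1n\sum_j\theta_{ij}\varepsilon_j,$$

where $\theta_{ij}=\sigma(x)p_j\big(1-F_i/f(x)\big)+O(h+b)$. These coefficients are $\mathcal X$-measurable and satisfy $|\theta_{ij}|\le C\theta_i$. Since $n^{-1}\sum_{|k|<n}|\gamma(k)|\le2r_n$ by (A.2), we obtain

$$\mathrm E_{\mathcal X}D_i^2\le C\big(b^4+M_{1i}^2+\mathrm E_{\mathcal X}M_{2i}^2+r_n\theta_i^2\big),\qquad \big|\mathrm E_{\mathcal X}[\varepsilon_iD_i]\big|\le C\big(|M_{3i}|+r_n\theta_i\big).$$

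Multiply by $v_i$ and sum. Both sums are $o_P(r_n)$, by (B2), (4.11), (4.12), (4.14) and the Cauchy–Schwarz inequality.

*Indices with $F_i<f(x)/2$.* The value $\hat m(X_i)$ is either zero or a convex combination, with $\mathcal X$-measurable weights, of responses $Y_j$ with $X_j\in\mathcal I$. Also $\mathrm E_{\mathcal X}S^2\le C$. So $\mathrm E_{\mathcal X}D_i^2$ and $|\mathrm E_{\mathcal X}[\varepsilon_iD_i]|$ are at most $C$.

The event $\{\bar p\ge7f(x)/8\}$ has probability tending to one. On it, (4.13) forces $|M_{0i}|\ge f(x)/4$ for all these indices. Their total weight is then at most $C\sum_iv_iM_{0i}^2$, which is $o_P(r_n)$ by (4.11). ∎

### 4.5. Proof of Lemma 4.3

The variables $\eta_k\eta_l$, $k<l$, and $\eta_k^2-\tau^2$ are centered and mutually orthogonal. Hence, for nonrandom coefficients $A_{kl}$,

$$\operatorname{Var}\Big(\sum_{k,l}A_{kl}\eta_k\eta_l\Big)\le C\sum_{k,l}A_{kl}^2. \tag{4.15}$$

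The infinite sums below are covered by truncation, because the linear series converge in $L^4$.

Given $\mathcal X$, we can write $D_i=B_i+R_i$, where $B_i$ is a constant and $R_i=\sum_l\beta_{il}\eta_l$ has square summable coefficients. Put $u_i=v_i\sigma_i$, and $c_k=0$ for $k<0$. Then

$$J_2=\sum_iu_iB_i\varepsilon_i+\sum_{k,l}A_{kl}\eta_k\eta_l,\qquad A_{kl}=\sum_iu_ic_{i-k}\beta_{il}.$$

The first sum has conditional variance $\sum_{i,j}u_iu_j\gamma(i-j)B_iB_j$. For the second,

$$\tau^4\sum_{k,l}A_{kl}^2=\sum_{i,j}u_iu_j\gamma(i-j)\,\mathrm E_{\mathcal X}[R_iR_j].$$

Both expressions are nonnegative, and $B_iB_j+\mathrm E_{\mathcal X}[R_iR_j]=\mathrm E_{\mathcal X}[D_iD_j]$. Now use (4.15), the bound $|u_i|\le Cv_i$, and the Cauchy–Schwarz inequality:

$$\operatorname{Var}_{\mathcal X}(J_2)\le C\sum_{i,j}u_iu_j\gamma(i-j)\,\mathrm E_{\mathcal X}[D_iD_j]\le C\Big(\sum_{i,j}v_iv_j\gamma(i-j)^2\Big)^{1/2}\sum_iv_i\mathrm E_{\mathcal X}D_i^2 .$$

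Finally, $\mathrm Eg_i^2\le C/h$, and $\mathrm E[g_ig_j]\le C$ for $i\ne j$ by successive conditioning. Therefore

$$\frac1{n^2}\sum_{i,j}\mathrm E[g_ig_j]\,\gamma(i-j)^2\le C\Big(\frac1{nh}+s_n^2\Big)\le Cr_n^2 .$$

It follows that $\sum_{i,j}v_iv_j\gamma(i-j)^2=O_P(r_n^2)$. ∎

### 4.6. Proof of Theorem 3.3

The condition $nh^5\to0$ says that $h^2=o((nh)^{-1/2})$. So (B1) holds in all three cases.

(a) The assumption on $b$ gives (B2). Under (E2), (A.4) yields

$$nhs_n^2\le Ch\big(n^{1-2\alpha}+\log n\big)\to0 .$$

Under (E1), $nhs_n^2=h\to0$. Thus $r_n\sim(nh)^{-1/2}$. By (A.3), $\bar\xi-\bar\varepsilon^{\,2}=O_P(s_n)=o_P((nh)^{-1/2})$. Only $Z_n$ contributes to the limit in (3.2).

(b) Since $h\to0$, we must have $\alpha<1/2$. By (A.4), $s_n\asymp n^{-\alpha}$. Also $(nh)^{-1/2}=o(n^{-\alpha})$, so $r_n\asymp n^{-\alpha}$ and (B2) holds. The term with $Z_n$ in (3.2) is negligible, and (A.5) gives the limit.

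(c) Again $\alpha<1/2$. Now $\sqrt{nh}\sim\sqrt\lambda\,n^\alpha$ and $r_n\asymp n^{-\alpha}$, and (B2) holds. The conditional law of $Z_n$ given the errors has a nonrandom limit, while $\bar\xi$ and $\bar\varepsilon$ are functions of the errors. By bounded convergence of conditional characteristic functions, $Z_n$ is asymptotically independent of $(n^{\alpha/2}\bar\varepsilon,\,n^\alpha\bar\xi)$. Apply (3.2) and (A.5).

For the oracle estimator, use (3.1) in place of (3.2). ∎

## Appendix A: Linear processes

### Covariance bounds

Assume (E). Expanding the square gives

$$\xi_i=2Q_i+\sum_{k\ge0}c_k^2(\eta_{i-k}^2-\tau^2),\qquad Q_i=\sum_{0\le k<l}c_kc_l\eta_{i-k}\eta_{i-l}.$$

By the orthogonality noted before (4.15),

$$\mathrm E[\xi_0\xi_k]=2\gamma(k)^2+(\mathrm E\eta_0^4-3\tau^4)\sum_{l\ge0}c_l^2c_{l+|k|}^2. \tag{A.1}$$

The last term is summable in $k$, and $s_n^2\ge1/n$. This gives the second bound below; the first is the Cauchy–Schwarz inequality:

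$$\frac1n\sum_{|k|<n}|\gamma(k)|\le2s_n,\qquad \frac1n\sum_{|k|<n}\big|\mathrm E[\xi_0\xi_k]\big|\le Cs_n^2. \tag{A.2}$$

In particular,

$$\bar\varepsilon=O_P(s_n^{1/2}),\qquad\bar\xi=O_P(s_n). \tag{A.3}$$

Under (E2), the usual Riemann sum approximation of $\tau^2\sum_lc_lc_{l+k}$ gives

$$\gamma(k)\sim Lk^{-\alpha},\qquad k\to\infty; \tag{A.4}$$

see [2, proof of Proposition 2.1]. For $\alpha<1/2$, summing (A.4) and (A.1) gives $\operatorname{Var}(\bar\varepsilon)\sim C_1^2n^{-\alpha}$ and $\operatorname{Var}(\bar\xi)\sim C_2^2n^{-2\alpha}$.

### Noncentral limit theorem

We use the following classical result. For the marginal limits see [1]. The joint statement is [2, Theorem 3.4], with orders $1$ and $2$ and $d=(1-\alpha)/2$.

> Let the $\eta_i$ be i.i.d. and centered, with finite positive variance. Let $c_k\sim C_0k^{-(1+\alpha)/2}$, with $C_0>0$ and $0<\alpha<1/2$. Then $\bar\varepsilon$ and $\bar Q$, each divided by its standard deviation, converge jointly in distribution to the pair $(H_1,H_2)$ of (3.3).

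By Minkowski's inequality, the $L^2$ norm of $\bar\xi-2\bar Q$ is at most $Cn^{-1/2}\sum_kc_k^2=o(n^{-\alpha})$. Therefore, under (E2) with $\alpha<1/2$,

$$\big(n^{\alpha/2}\bar\varepsilon,\ n^\alpha\bar\xi\,\big)\xrightarrow{d}(C_1H_1,\ C_2H_2). \tag{A.5}$$

## Appendix B: Martingale central limit theorem

We use [6, Corollary 3.1] in the following form. Suppose that a square integrable martingale difference array satisfies the conditional Lindeberg condition, and that its conditional variances sum, in probability, to a constant $V$ in the limit. Then its row sums converge in distribution to $\mathcal N(0,V)$.

With the errors held fixed, (4.10) is a martingale with respect to $(\mathcal X_j)$. The sum of its conditional variances is

$$\frac1{nf(x)}\sum_{j=1}^n\xi_j^2\Big(\sigma^4(x)\,p_j\int K^2(u)\,du+O(h)\Big).$$

By the ergodic theorem for the i.i.d. pairs $(\zeta_j,\eta_j)$, this converges almost surely to $V$. By Fubini's theorem, the convergence also holds conditionally on almost every error sequence.

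By (4.5), the $j$th increment is at most $C|\xi_j|/\sqrt{nh}$ in absolute value, and its conditional variance is at most $C\xi_j^2/n$. So the Lindeberg sum at level $\delta>0$ is at most

$$\frac Cn\sum_{j=1}^n\xi_j^2\,\mathbf 1\big\{C|\xi_j|>\delta\sqrt{nh}\big\}.$$

Since $nh\to\infty$, the ergodic theorem bounds its upper limit by $C\,\mathrm E[\xi_0^2\mathbf 1\{|\xi_0|>A\}]$ for every integer $A$, almost surely. Letting $A\to\infty$ gives the Lindeberg condition. This completes the proof of Proposition 3.1. ∎
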